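# The Limits of One-Way Relaying in Two-User Orthogonal Gaussian Cooperation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimized orthogonal amplify-and-forward cooperation between two users is one-way: at most one user relays. We ask whether one-way operation remains optimal among arbitrary codes, for Gaussian links with fixed gains, independent noises and a predetermined schedule. Our main result concerns the underlying relay channel, whose relay reaches the destination over an orthogonal link of finite rate. For all nonzero gains and powers, one noiseless finite-rate message from the relay to the source strictly increases the capacity, unless direct transmission or decode-and-forward already meets the cut-set bound. The proof improves an arbitrary near-optimal code, and needs no formula for the capacity. For two users, when the assisted user's link to its partner is at least as strong as its direct link, we obtain an explicit threshold on the partner's target rate. At or above the threshold, one-way decode-and-forward is optimal among all codes. Below it, mutual cooperation outperforms every one-way code once the return link is sufficiently strong.**

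***Index Terms*—Cooperative multiple access, primitive relay channel, relay-to-source feedback, capacity region.**

## I. Introduction

Users that share a destination can enlarge their achievable rate region by listening to one another [1], and the receivers are simplest when the users transmit on orthogonal subchannels [2]. Mesbah and Davidson [3] optimized the powers and the channel resource for two-user orthogonal amplify-and-forward (AF) cooperation. They found that at most one user relays at any boundary point. They then proposed a scheme built from two states, in each of which only one user listens.

This raises the question of whether one-way operation is a property of the channel or only of the relaying strategy. It is natural to suspect the former. Orthogonality rules out coherent combining, and all that a source can learn about its own transmission from its relay is the relay's noise. Unfortunately, the one-way problem contains the Gaussian primitive relay channel [4], [5], whose capacity is not known in general. Hence the question cannot be answered by comparing capacity formulas.

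The closest results concern bounds. Gabbai and Bross [6], and later Wu [7], derived achievable rates with relay-to-source feedback, but improving an achievable rate does not show that the capacity increases. The best published upper bound that we know for the Gaussian primitive relay channel is that of Wu, Barnes and Özgür [8] and El Gamal, Gohari and Nair [9]. We will see that it remains valid with feedback, so it cannot separate the two capacities. Kosut, Effros and Langberg [10] showed that a small amount of outside help can improve the compress-and-forward (CF) rate with infinite slope. They pointed out that, without a matching converse, this leaves the same question for the capacity unanswered.

In this paper we will determine exactly when relay-to-source feedback increases the capacity of the Gaussian primitive relay channel with independent noises (see Section IV). The key step is to apply the relay function of a given code to a slightly resampled observation. The destination's view is unchanged in distribution, but the relay's output becomes cheaper to forward. The source must help the relay to find that output, and we show that the help is negligible relative to the saving, uniformly in the block length (see Section III). It follows that the bound of [8], [9] is never tight beyond the decode-and-forward (DF) range. It also follows that the slope considered in [10] is infinite for the capacity itself throughout that regime. We then return to two users and obtain the threshold described in the abstract (see Section V).

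The idea of perturbing the relay's test channel at a lower-order cost comes from [10], and our coding scheme is of the type used in [6], [7]. Our converse lemma combines the single-letterization of [9] with a transportation argument in the spirit of [11]. The main new ingredient is the dimension-free estimate in Proposition 1.

## II. System Model

Nodes 1 and 2 send independent uniform messages $W_1,W_2$ to Node 0. In each channel use one user transmits, according to an arbitrary schedule that is fixed in advance. When Node 1 sends $X$, Nodes 0 and 2 receive
$$Y=X+Z_0,\qquad Y_r=\sqrt a\,X+Z. \tag{1}$$
When Node 2 sends $X'$, Node 0 receives $Y'=X'+Z_0'$ and Node 1 receives $\sqrt b\,X'+Z'$. All noises are independent real standard Gaussians.

Each transmitted symbol is a function of the user's message and past observations. Over $n$ channel uses, the expected energy of Node $i$ is at most $nS_i$. In the notation of [3], $a=\gamma_{12}/\gamma_{10}$, $b=\gamma_{21}/\gamma_{20}$ and $S_i=\gamma_{i0}\bar P_i$, and we assume that these are all positive. Rates are in nats per real channel use, with vanishing average error probability. We write $C(x)=\frac12\ln(1+x)$ and $a_+=\max\{a,1\}$.

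In a *State 1 code*, Node 1 ignores its observations, and in a *State 2 code*, Node 2 does. A *one-way code* concatenates a code of each state, with separate messages and any division of time and energy. For a target rate $R_2$, let $R_{\rm ow}(R_2)$ and $R_{\rm all}(R_2)$ be the largest values of $R_1$ in the closed regions achieved by one-way codes and by all codes, respectively.

The associated *primitive relay channel* consists of (1), with input power $P$, and a noiseless link of rate $B$ from the relay to the destination. Let $c(P,B)$ be its capacity. Let $c_f(P,B)$ be the supremum of the achievable rates when the relay may also send the source one noiseless message, of any finite rate, at a predetermined time within the block. Both functions are nondecreasing in $B$ and, by time sharing, concave in $B$. Define
$$B_0(P)=C(a_+P)-C(P).$$

We will use three known facts.

1. DF or direct transmission achieves $\min\{C(a_+P),\,C(P)+B\}$ [4], [5].
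2. CF achieves rates that tend to $C((1+a)P)$ as $B\to\infty$ [4], [12].
3. By [9, Props. 1 and 2], $c(P,B)$ is at most the supremum of
$$\min\{I(X;Y_r)+I(X;Y|V)-I(X;Y_r|V),\ \ I(X;Y)+B-I(V;Y_r|X)\} \tag{2}$$
over all $p(x)p(v|x,y_r)$ with $\mathbb EX^2\le P$. For $B\ge B_0(P)$ this supremum equals
$$\bar c(P,B)=C\Big(P+\frac{aP\xi}{\xi+P}\Big),\qquad \xi=(1+P)(e^{2B}-1). \tag{3}$$

Thus $c(P,\cdot)$ is concave and nondecreasing, and it never attains its limit $C((1+a)P)$. It is therefore **strictly increasing**.

## III. Improving an Arbitrary Relay Code

A *block* of length $n$ consists of a finitely supported input $X\in\mathbb R^n$ to (1), with $\mathbb E\|X\|^2\le nP$, and a finite-valued $V$ drawn from a kernel $p(v|x,y_r)$. If the kernel depends only on $y_r$, we call the block *one-way* and write $M$ for $V$. With each block we associate
$$A=I(X;Y,V),\qquad \kappa=I(V;X|Y_r),\qquad \Delta=I(V;Y_r|X),$$
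$$\Lambda=I(V;X,Y_r|Y)=I(V;X|Y)+\Delta. \tag{4}$$
Here $A$ is the information delivered, and $\kappa$ is the help that the relay needs from the source. The load on the relay link is $\Lambda$, of which $\Delta$ is spent on describing noise.

### A. An inequality for Gaussian observations

The first lemma states that if an observation hardly changes the estimate of its input, then any description of that observation is mostly a description of noise.

*Lemma 1:* Let $X\in\mathbb R^n$ be finitely supported, and let $T=\sqrt\alpha X+N$, with $N$ an independent standard Gaussian vector. Let $V$ be finite-valued, with $X-T-V$ a Markov chain. If $\delta=\mathbb E\|\mathbb E[X|T]-\mathbb EX\|^2$, then
$$\sqrt{I(V;T)}\le\sqrt{I(V;T|X)}+\sqrt{\alpha\delta/2}. \tag{5}$$

*Proof:* See Appendix A. ■

Since $I(V;T)=I(V;X)+I(V;T|X)$, squaring (5) gives
$$I(V;X)\le\sqrt{2\alpha\delta\, I(V;T|X)}+\alpha\delta/2. \tag{6}$$

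### B. Resampling the relay's noise

*Proposition 1:* Let $(X,M)$ be a one-way block with $\Delta(M)\ge dn$, where $d>0$, and let $K\ge2$ be an integer. Then there are a block $(X,V)$ and a number $\varphi\ge K^{-K}dn$ such that
$$A(V)=A(M),\qquad \Lambda(V)=\Lambda(M)-\varphi,\qquad \kappa(V)\le\epsilon_K\varphi,$$
where
$$\epsilon_K=\frac1{(K-1)d}+\sqrt{\frac2{Kd}}.$$

*Proof:* Our first step is to choose a scale. Put $\tilde X=\sqrt aX$. Let $m(\gamma)$ be the minimum mean square error in estimating $\tilde X$ from $\sqrt\gamma\tilde X$ plus standard Gaussian noise. This function is nonincreasing, and $m(1)\le n$.

The $K$ differences $m(1+K^{-j})-m(1+K^{1-j})$, $1\le j\le K$, sum to at most $n$. Choose $j$ for which the difference is at most $n/K$, and set $\beta=K^{-j}$ and $\alpha=(K-1)\beta$. Then $K^{-K}\le\alpha<1$ and
$$\delta:=m(1+\beta)-m(1+\beta+\alpha)\le n/K. \tag{7}$$

Next we construct $V$. Let $r=(1-\alpha)/(1+\alpha)$, let $N$ be a fresh standard Gaussian vector, and put
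$$Z^*=rZ+\sqrt{1-r^2}\,N.$$
Generate $V$ by applying the kernel of $M$ to $\tilde X+Z^*$ in place of $Y_r=\tilde X+Z$. The vector $Z^*$ is standard Gaussian and independent of $(X,Y)$, so $(X,Y,V)$ has the same law as $(X,Y,M)$. Thus $A$ and the term $I(V;X|Y)$ in (4) are unchanged. Furthermore,
$$\Delta(M)=I(V;Z^*|X)=I(V;Z,N|X)=\Delta(V)+\varphi,\qquad \varphi:=I(V;N|X,Z),$$
and hence $\Lambda(V)=\Lambda(M)-\varphi$.

To bound the saving $\varphi$, write $Z=rZ^*+\sqrt{1-r^2}\,G$, where $G$ is standard Gaussian and independent of $(X,Z^*,V)$. This Ornstein–Uhlenbeck step contracts relative entropy with respect to the standard Gaussian law by the factor $r^2$ [13, Ch. 5]. Applying the contraction given $(X,V)$ yields $\Delta(V)\le r^2\Delta(M)$. Since $1-r^2=4\alpha/(1+\alpha)^2\ge\alpha$, we obtain
$$\varphi\ge\alpha dn\ge K^{-K}dn. \tag{8}$$

It remains to bound the help $\kappa(V)$. Because $(1-r)/\sqrt{1-r^2}=\sqrt\alpha$,
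$$\tilde X+Z^*=rY_r+\sqrt{1-r^2}\,T,\qquad T=\sqrt\alpha\tilde X+N.$$
For the analysis only, introduce $Y^+=\sqrt\beta\tilde X+N^+$, with fresh standard Gaussian noise, and let $O=(Y_r,Y^+)$. Given $O$, the noise $N$ is standard Gaussian and independent of $\tilde X$, and $\tilde X-T-V$ is a Markov chain. Also, $I(V;T|X,O)=\varphi$. The signal-to-noise ratios of independent Gaussian observations add, so
$$\mathbb E\big\|\mathbb E[\tilde X|O,T]-\mathbb E[\tilde X|O]\big\|^2=\delta.$$
We apply (6) for each value of $O$ and average using the Cauchy–Schwarz inequality. This gives
$$I(V;X|O)\le\sqrt{2\alpha\delta\varphi}+\alpha\delta/2.$$
The Gaussian maximum entropy bound gives $I(Y^+;X|Y_r)\le\beta m(1)/2$. Hence, by (7),
$$\kappa(V)\le I(Y^+;X|Y_r)+I(V;X|O)\le\frac{\alpha n}{2(K-1)}+\frac{\alpha n}{2K}+\sqrt{\frac{2\alpha n\varphi}{K}}.$$
Substituting $\alpha n\le\varphi/d$ from (8) completes the proof. ■

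Neither $\epsilon_K$ nor the lower bound on $\varphi/n$ depends on the block length. This is what will allow us to compare capacities.

### C. Implementing a block

The next lemma pays for the help with $k$ additional channel uses per block.

*Lemma 2:* Let $B>0$. For any block and any real $k\ge\kappa/C(aP)$,
$$c_f(P,B)\ge\frac{A-\kappa+kC(aP)}{n+k}\quad\text{whenever}\quad B\ge\frac{\max\{\Lambda-\kappa,0\}+kB_0(P)}{n+k}.$$
For a one-way block, $c(P,B)\ge A/n$ whenever $B\ge\Lambda/n$.

*Proof:* See Appendix B. ■

### D. Codes that outperform DF must forward noise

Proposition 1 requires $\Delta$ to be of order $n$. The following lemma provides this. It allows feedback, so that we can also use it in Section V.

*Lemma 3:*

(a) Let $a>1$ and let $W$ be finite-valued. Suppose that each $X_i$ is a function of $(W,Y_r^{i-1})$, that $\mathbb E\|X\|^2\le nP$, and that $M$ is generated from $Y_r$ by an arbitrary kernel. Then
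$$I(W;Y,M)\le nC(aP)+\frac{I(Y_r;Y,M|W)}{a-1}.$$

(b) For any $a>0$ and $a'>a_+$, every one-way block satisfies $A\le nC(a'P)+\Delta/(a'-1)$.

*Proof:* See Appendix C. ■

## IV. When Feedback from the Relay Increases Capacity

**Theorem 1:** Let $a,P>0$.

- If $0\le B\le B_0(P)$, then $c_f(P,B)=c(P,B)=C(P)+B$.
- If $B_0(P)<B<\infty$, then $c_f(P,B)>c(P,B)$.

*Proof:* The cut-set bound $C(P)+B$ holds with feedback; see (14) in Appendix C. By Fact 1 it is attained when $B\le B_0(P)$.

Suppose that $B>B_0(P)$, and put $R=c(P,B)$. Strict monotonicity gives
$$R>c(P,B_0(P))=C(a_+P),\qquad g:=c(P,2B)-R>0.$$
Choose $a'>a_+$ with $C(a'P)<R$, and put $d=(a'-1)(R-C(a'P))/2$.

For any $\eta>0$, Fano's inequality applied to a sufficiently good code yields a one-way block with $A\ge n(R-\eta)$ and $\Lambda\le H(M)\le nB$. If $\eta\le(R-C(a'P))/2$, then Lemma 3(b) gives $\Delta\ge dn$.

Apply Proposition 1 to this block and write $f=\varphi/n$, so that $K^{-K}d\le f\le B$. Assume that $\epsilon_K\le1/2$, and apply Lemma 2 to the new block with $k=\epsilon_Kfn/C(aP)$. Since $B_0(P)\le C(aP)$, the required link rate is at most $B-f+\epsilon_Kf\le B-f/2$. Therefore
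$$c_f(P,B-f/2)\ge\frac{A}{n+k}\ge R-\eta-\frac{\epsilon_KfR}{C(aP)}.$$

We now spend the saving. The rate $B$ is a convex combination of $B-f/2$ and $2B$, in which $2B$ has weight $f/(2B+f)\ge f/(3B)$. By concavity,
$$c_f(P,B)\ge R-\eta+f\Big(\frac g{3B}-\frac{\epsilon_KR}{C(aP)}\Big). \tag{9}$$
The numbers $d$, $g$ and $R$ do not depend on the block. We first choose $K$ so that $\epsilon_K\le1/2$ and the bracket in (9) is at least $g/(6B)$. We then choose $\eta$ small enough that also $\eta<K^{-K}dg/(6B)$. With these choices, (9) gives $c_f(P,B)>R$. ■

*Corollary 1:* For $B>B_0(P)$ we have $c(P,B)<c_f(P,B)\le\bar c(P,B)$. In particular, the upper bound (3) on $c(P,B)$ is not tight at any such point.

*Proof:* Appendix C shows that the bound (2) holds with feedback. ■

Now consider the model of [10]. There is no feedback, but a facilitator observes $(Y,Y_r)$ and sends a message of rate $h$ to the relay and the destination. Let $c_{\rm fac}(h)$ be the resulting capacity. It is concave in $h$, and $c_{\rm fac}(0)=c(P,B)$.

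*Corollary 2:* The right derivative of $c_{\rm fac}$ at $h=0$ is infinite if and only if $B>B_0(P)$.

*Proof:* If $B\le B_0(P)$, the cut-set bound $C(P)+B+h$ limits the slope to one.

Otherwise, take the block constructed in the proof of Theorem 1. Since $A(V)=A(M)\le I(X;Y,Y_r)$, the facilitator can decode the source's codeword. It can therefore perform Step 3 of Appendix B and announce the first bin index itself. This achieves rate $R-\eta$ with link rate $B-f/2$ and $h=2\epsilon_Kf$. Time sharing as above, with $\eta<K^{-K}dg/(6B)$, gives $c_{\rm fac}(2\epsilon_Kf)\ge R+fg/(6B)$. By concavity the slope at zero is at least $g/(12B\epsilon_K)$, and $K$ is arbitrary. ■

## V. When One-Way Cooperation Is Optimal

Let $\tau$ be the fraction of the channel uses given to Node 1, and define
$$\rho(\tau)=\tau C\Big(\frac{a_+S_1}\tau\Big),\qquad \Sigma(\tau)=\tau C\Big(\frac{S_1}\tau\Big)+(1-\tau)C\Big(\frac{S_2}{1-\tau}\Big),\qquad \psi=\Sigma-\rho,$$
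with the endpoint values given by continuity. The function $\rho$ is strictly increasing and concave. The function $\Sigma$ is strictly concave, with maximum $C(S_1+S_2)$ at $\tau^*=S_1/(S_1+S_2)$.

Direct transmission at $\tau^*$ attains the sum capacity and gives Node 2 the rate $R_2^*=(1-\tau^*)C(S_1+S_2)$. We will consider $0\le R_2\le R_2^*$, where Node 1 is the assisted user. The rest of the boundary is treated by exchanging the users.

One-way DF, or direct transmission if $a\le1$, achieves
$$R_{\rm DF}(R_2)=\max_\tau\min\{\rho(\tau),\Sigma(\tau)-R_2\}=\begin{cases}C(S_1+S_2)-R_2,&R_2\ge\psi(\tau^*),\\ \rho(\tau_0),&R_2<\psi(\tau^*).\end{cases} \tag{10}$$
Here $\tau_0\in(\tau^*,1]$ solves $\psi(\tau_0)=R_2$. It exists and is unique because $\psi$ is strictly decreasing on $[\tau^*,1]$ and $\psi(1)\le0$.

For $a\ge1$, define
$$\tau_c=\arg\max_\tau\,\{(a-1)\rho(\tau)+\Sigma(\tau)\},\qquad R_{2,\rm crit}=\psi(\tau_c).$$
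The maximizer is unique. It lies in $[\tau^*,1)$ because $\Sigma'(\tau)\to-\infty$ as $\tau\to1$.

**Theorem 2:** Fix $a,S_1,S_2>0$ and $0\le R_2\le R_2^*$.

(i) If $R_{\rm ow}(R_2)>R_{\rm DF}(R_2)$, then $R_{\rm all}(R_2)>R_{\rm ow}(R_2)$ for all sufficiently large $b$.

(ii) If $a\ge1$ and $R_2\ge R_{2,\rm crit}$, then $R_{\rm all}(R_2)=R_{\rm ow}(R_2)=R_{\rm DF}(R_2)$ for every $b$.

(iii) If $a\ge1$ and $R_2<R_{2,\rm crit}$, then $R_{\rm all}(R_2)>R_{\rm ow}(R_2)$ for all sufficiently large $b$.

*Proof:* For $\tau\in(0,1]$, put
$$P_\tau=\frac{S_1}\tau,\qquad B_\tau=\frac1\tau\Big[(1-\tau)C\Big(\frac{S_2}{1-\tau}\Big)-R_2\Big],$$
and call $\tau$ feasible if $B_\tau\ge0$. In Appendix D we show that
$$R_{\rm ow}(R_2)=\max_{\tau\text{ feasible}}\tau c(P_\tau,B_\tau),\qquad \liminf_{b\to\infty}R_{\rm all}(R_2)\ge\sup_{\tau\text{ feasible}}\tau c_f(P_\tau,B_\tau). \tag{11}$$
In particular, $R_{\rm ow}(R_2)$ does not depend on $b$.

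*(i)* Let $\tau$ attain the maximum in (11). If $B_\tau\le B_0(P_\tau)$, then $R_{\rm ow}=\Sigma(\tau)-R_2\le\rho(\tau)$. By (10) this gives $R_{\rm ow}\le R_{\rm DF}$, contrary to the assumption. Hence $B_\tau>B_0(P_\tau)$, and the claim follows from Theorem 1 and (11).

*(ii)* Consider any sequence of reliable codes, and let $\tau$ be the fraction used by Node 1 in the code of length $n$. Let $\Omega=(W_2,Z')$, where $Z'$ is the whole noise sequence at Node 1, and put $\Delta=I(Y_r;Y,Y'|W_1,\Omega)$. The triple $(W_1,\Omega,Y_r)$ determines all inputs and is independent of the destination's noise. Hence
$$n(R_1+R_2)-o(n)\le I(W_1,\Omega,Y_r;Y,Y')-\Delta\le n\Sigma(\tau)-\Delta.$$
Given $\Omega$, each input of Node 1 is a function of $W_1$ and the earlier entries of $Y_r$, and $Y'$ is generated from $Y_r$ by a kernel. For $a>1$ we can therefore apply Lemma 3(a), with $M=Y'$, for each value of $\Omega$. Averaging with Jensen's inequality gives
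$$nR_1-o(n)\le n\rho(\tau)+\Delta/(a-1).$$
Combining the two bounds, every achievable pair satisfies
$$(1+\mu)R_1+R_2\le\max_\tau\{\mu\rho(\tau)+\Sigma(\tau)\},\qquad 0\le\mu\le a-1. \tag{12}$$
The case $\mu=0$ needs only the first bound.

If $R_2\ge\psi(\tau^*)$, then $\mu=0$ gives $R_1\le R_{\rm DF}$. Otherwise $\tau^*<\tau_0\le\tau_c$, and so $\mu=-\Sigma'(\tau_0)/\rho'(\tau_0)$ lies in $(0,a-1]$. For this $\mu$, the maximum in (12) is attained at $\tau_0$ and equals $(1+\mu)\rho(\tau_0)+R_2$. Thus $R_1\le\rho(\tau_0)=R_{\rm DF}$.

*(iii)* Here $\tau_0>\tau_c$, and by (i) we may assume that $R_{\rm ow}=\rho(\tau_0)$. In Appendix E we show that, for every $\lambda\in(0,1/a)$,
$$c_f(P,B_0(P)+\sigma)\ge C(aP)+\lambda\sigma \tag{13}$$
for all sufficiently small $\sigma>0$, uniformly for $P$ near $P_{\tau_0}$.

For $\tau\in(\tau_c,\tau_0)$ we have $\tau(B_\tau-B_0(P_\tau))=\psi(\tau)-R_2>0$, and this tends to zero as $\tau\uparrow\tau_0$. For $\tau$ just below $\tau_0$, (13) therefore gives
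$$\tau c_f(P_\tau,B_\tau)\ge\chi(\tau):=(1-\lambda)\rho(\tau)+\lambda\Sigma(\tau)-\lambda R_2.$$
Fix $\tau_1\in(\tau_c,\tau_0)$. Since $(a-1)\rho'(\tau_1)+\Sigma'(\tau_1)<0$, we can choose $\lambda<1/a$ such that $\chi'(\tau_1)<0$. The concave function $\chi$ is then strictly decreasing on $[\tau_1,\tau_0]$. Hence $\chi(\tau)>\chi(\tau_0)=\rho(\tau_0)$ for $\tau$ just below $\tau_0$, and (11) completes the proof. ■

Both sides of the threshold occur. If $R_{2,\rm crit}\le0$, then (10) gives this entire part of the capacity boundary. If $a=1$, then $R_{2,\rm crit}=R_2^*$, and (iii) applies at every target below $R_2^*$. If $S_1,S_2\to0$ with a fixed ratio and a fixed $a\ge1$, the stationarity condition for $\tau_c$ forces $S_2/(1-\tau_c)\to0$, and hence
$$R_{2,\rm crit}=\tfrac12\big(S_2-(a-1)S_1\big)+o(S_1).$$
Reciprocity of the inter-user channel is no restriction, since every $(a,b,S_1,S_2)$ can be realized with $\gamma_{12}=\gamma_{21}$.

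## VI. Conclusion

We showed that relay-to-source feedback increases the capacity of the Gaussian primitive relay channel with independent noises exactly when the link rate exceeds what DF can use. For two-user orthogonal cooperation with $a\ge1$, this identifies the target rates at which one-way relaying is optimal regardless of the return link. They are those at or above $R_{2,\rm crit}$, and there DF is optimal.

The gain guaranteed by (9) can be very small, and we have not estimated how strong the return link must be. For $a<1$, Theorem 2(i) applies, but we have not located a threshold.

## Appendix A: Proof of Lemma 1

We may assume that $\mathbb EX=0$. For a random vector $U$ with finite second moment, let $D(U)$ be its relative entropy with respect to the standard Gaussian law. Let $G$ be standard Gaussian and independent of everything else. The integrated de Bruijn identity [13, Ch. 5], which is a form of Föllmer's entropy formula [14], states that
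$$D(U)=\frac12\int_0^1\mathbb E\Big\|\mathbb E\Big[U-\sqrt{\tfrac t{1-t}}\,G\ \Big|\ \sqrt t\,U+\sqrt{1-t}\,G\Big]\Big\|^2dt.$$
Define
$$J_t=N-\sqrt{\tfrac t{1-t}}\,G,\qquad N_t=\sqrt tN+\sqrt{1-t}\,G,\qquad T_t=\sqrt{t\alpha}X+N_t,$$
and let $u_t=\mathbb E[J_t|N_t,X,V]$. Applying the identity to $N$ given $(X,V)$ yields
$$I(V;T|X)=I(V;N|X)=\frac12\int_0^1\mathbb E\|u_t\|^2dt.$$
The information $I(V;T)$ is at most the average relative entropy of $T$ given $V$ with respect to any fixed law. Applying the identity to $T$ given $V$ therefore yields
$$I(V;T)\le\frac12\int_0^1\mathbb E\big\|\sqrt\alpha\,\mathbb E[X|T_t,V]+\mathbb E[J_t|T_t,V]\big\|^2dt.$$

The pair $(T_t,V)$ is a function of $(N_t,X,V)$. Hence $\mathbb E[J_t|T_t,V]=\mathbb E[u_t|T_t,V]$, and its mean square is at most $\mathbb E\|u_t\|^2$. Since $X-T-(T_t,V)$ is a Markov chain, $\mathbb E[X|T_t,V]$ is a conditional expectation of $\mathbb E[X|T]$, and its mean square is at most $\delta$. The triangle inequality in $L^2(dt\times\mathbb P)$ now gives (5).

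## Appendix B: Proof of Lemma 2

Quantize $Y_r$ and $Y$ using finite partitions, and average the kernel of $V$ over each cell of $Y_r$, given $X$. This preserves the joint law of $X$, $V$ and the quantized outputs. Since $X$ and $V$ are finite-valued, the resulting values of $A$, $\kappa$ and $\Lambda$ converge to the original ones as the partitions are refined. We may therefore work with finite alphabets. We code over $\ell\to\infty$ copies of the block, with rates measured per copy.

1. The source sends a codeword $X^\ell$ from an i.i.d. codebook of rate just below $A$.
2. The relay feeds back its quantized observation. This requires a finite rate.
3. The source selects $V^\ell$, jointly typical with $(X^\ell,Y_r^\ell)$, from an i.i.d. codebook of rate just above $I(V;X,Y_r)$. Each codeword has two independent random bin indices, of rates just above $\kappa$ and $\max\{\Lambda-\kappa,0\}$.
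4. In slightly more than $\ell k$ further channel uses, the source sends the first index and fresh data, using a Gaussian code of power $P$ and rate just below $C(aP)$ per use. The relay decodes. If $a\le1$, so does the destination. If $a>1$, the destination decodes after the relay forwards a hash of rate just above $B_0(P)$ per use, as in DF.
5. The relay recovers $V^\ell$ from the first index and $Y_r^\ell$, because $I(V;X,Y_r)-I(V;Y_r)=\kappa$. It forwards the second index.
6. The destination recovers $V^\ell$ from both indices and $Y^\ell$, because $I(V;X,Y_r)-I(V;Y)=\Lambda$. It then decodes $X^\ell$ from $(Y^\ell,V^\ell)$.

The selection and recovery of $V^\ell$ are Wyner–Ziv coding for the source $(X,Y_r)$, with side information $Y_r$ or $Y$. The required Markov chains hold, so the error probabilities vanish by the covering, conditional typicality and packing lemmas [12, Sec. 11.3]. The packing lemma also applies to $X^\ell$, since the other codewords are independent of $(Y^\ell,V^\ell)$.

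Counting data, link load and channel uses gives the first claim. Since $B>0$, an arbitrarily small fraction of idle channel uses absorbs the slack in power and link rate.

For a one-way block, the relay selects $M^\ell$ itself and sends one bin index of rate just above $\Lambda$. This is ordinary CF [4], and it gives the second claim.

## Appendix C: Converse Bounds with Feedback

*Proof of Lemma 3(a):* Put $\Delta=I(Y_r;Y,M|W)$ and $V_i=(M,Y_r^{i-1},Y_{i+1}^n)$. Since $I(W;M|Y_r)=0$, telescoping gives
$$I(W;Y,M)-I(W;Y_r)=\sum_{i=1}^n\big[I(W;Y_i|V_i)-I(W;Y_{r,i}|V_i)\big].$$
The input $X_i$ is a function of $(W,V_i)$, and $Z_{0,i}$ is independent of $(W,V_i,Z_i)$. Let
$$d_i=I(Z_i;W,V_i)=I(Y_{r,i};M,Y_{i+1}^n|W,Y_r^{i-1}).$$
By the chain rule, $\sum_id_i\le\Delta$.

Talagrand's inequality [15] states that the squared quadratic Wasserstein distance from a law to the standard Gaussian is at most twice its relative entropy with respect to that Gaussian. We apply it to $Z_i$ given $(W,V_i)$, using the quantile coupling. This gives $Z_i=G+U$, where $G$ is standard Gaussian and independent of $(W,V_i)$, and $\mathbb EU^2\le2d_i$.

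Let $G'$ be a fresh standard Gaussian. Given $(W,V_i)$, the variable
$$Y_{r,i}+(\sqrt{a-1}\,G'-U)=\sqrt aX_i+G+\sqrt{a-1}\,G'$$
has the same law as $\sqrt aY_i$. Hence
$$I(W;Y_i|V_i)-I(W;Y_{r,i}|V_i)\le I(W;\sqrt{a-1}\,G'-U\,|\,V_i,Y_{r,i})\le\frac{\mathbb EU^2}{2(a-1)}\le\frac{d_i}{a-1}.$$
Summing over $i$ and using $I(W;Y_r)\le\sum_iI(X_i;Y_{r,i})\le nC(aP)$ proves (a).

*Proof of Lemma 3(b):* Realize $Y_r$ as a degraded version of an observation $\hat Y_r$ with gain $a'$. Then $M$ is generated from $\hat Y_r$ by a kernel, and $I(\hat Y_r;Y,M|X)=I(\hat Y_r;M|X)\le I(Y_r;M|X)$. Now apply (a) with $W=X$.

*Validity of (2) with feedback:* Let $a>0$ be arbitrary, and let $M$ be the relay's message to the destination, so that $H(M)\le nB$. The telescoping identity and the bound $\sum_id_i\le\Delta$ did not use $a>1$. We have $I(W;Y_i|V_i)=I(X_i;Y_i|V_i)$ and $I(W;Y_{r,i}|V_i)\ge I(X_i;Y_{r,i}|V_i)$, and therefore
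$$I(W;Y,M)\le\sum_i\big[I(X_i;Y_{r,i})+I(X_i;Y_i|V_i)-I(X_i;Y_{r,i}|V_i)\big].$$
Since $I(V_i;Y_{r,i}|X_i)\le d_i$, we also have
$$I(W;Y,M)=I(W,Y_r;Y,M)-\Delta\le nB+\sum_i\big[I(X_i;Y_i)-I(V_i;Y_{r,i}|X_i)\big]. \tag{14}$$
Each $V_i-(X_i,Y_{r,i})-Y_i$ is a Markov chain. Choosing $i$ uniformly at random, including it in $V$, and applying Fano's inequality gives (2).

## Appendix D: Reduction to the Relay Channel

*Achievability in (11):* Node 2 uses a point-to-point code to carry its own message together with the relay's message. This achieves $\tau c(P_\tau,B_\tau)$ for each feasible $\tau$.

To implement a code with feedback, shrink this frame and its energies by the factor $1-\eta-\eta'$. Give Node 2 two further slots at power $S_2$: one of length $\eta$ for the feedback message, and one of length $\eta'$ for its own data. Since $C(S_2)>R_2^*$, its target is still met if $\eta$ is small enough relative to $\eta'$. The feedback slot supports the rate $\eta C(bS_2)$, which exceeds any fixed finite requirement when $b$ is large. Since $\eta'$ is arbitrary, the second part of (11) follows.

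*State 2 is unnecessary:* In a State 2 code, the inputs of Node 2 depend only on $W_2$. The rate of Node 1 is therefore at most the capacity of its direct link. The sum rate is at most the sum of the two direct capacities. Thus replacing the State 2 part of a one-way code by direct transmission decreases neither $R_1$ nor $R_1+R_2$.

If the resulting State 1 point still meets the target $R_2$, we are done. Otherwise, time share it with direct transmission at $\tau^*$ until it meets the target exactly. This is possible because $R_2\le R_2^*$. It does not decrease the sum rate, so the final $R_1$ is at least the original one.

*Converse for State 1:* Take State 1 codes whose rates tend to $(R_1,R_2)$, where $R_1=R_{\rm ow}(R_2)>0$. Pass to a subsequence along which the fraction used by Node 1 tends to some $\tau$. We have $\tau>0$, since the cut-set bound $\tau C((1+a)S_1/\tau)$ vanishes as $\tau\to0$.

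The variable $M=(W_2,Y')$ is generated from $Y_r$ by a kernel. Fano's inequality gives $I(X;Y,M)\ge nR_1-o(n)$ and $I(W_2;Y'|Y)\ge nR_2-o(n)$. Consequently,
$$I(M;Y_r|Y)=I(W_2,Y_r;Y'|Y)-I(W_2;Y'|Y)\le n\tau B_\tau+o(n).$$
In particular, $\tau$ is feasible. Quantizing $M$ finely and using the second part of Lemma 2 gives
$$R_1\le\tau c(P_\tau+\eta,B_\tau+\eta)\qquad\text{for every }\eta>0.$$
As $\eta\to0$, the right side tends to $\tau c(P_\tau,B_\tau)$. For $B_\tau>0$ this follows by inserting idle channel uses, and for $B_\tau=0$ it follows from the cut-set bound.

## Appendix E: Proof of (13)

Let $a\ge1$, $\theta\in(0,1)$ and $q>0$. Take $n=1$, $X\sim\mathcal N(0,P)$ and
$$V=Y_r+\theta q\sqrt a\,X+\sqrt q\,N,$$
where $N$ is a fresh standard Gaussian. Lemma 2 extends to this pair by quantizing first $X$ and then $V$. Indeed, $A$, $\kappa$ and $\Lambda$ are sums and differences of mutual informations across additive Gaussian noise channels, and these are continuous under mean square convergence of the input.

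Here $\Delta=C(1/q)$. Define
$$\Gamma=I(X;Y,V)-I(X;Y_r,V)=C\Big(P+\frac{aP(1+\theta q)^2}{1+q}\Big)-C\big(aP+aP\theta^2q\big).$$
Since $\kappa=I(X;Y_r,V)-C(aP)$ and $\Lambda=A-C(P)+\Delta$, we have
$$A-\kappa=C(aP)+\Gamma,\qquad \Lambda-\kappa=B_0(P)+\Gamma+\Delta.$$
As $q\to\infty$, the difference between the two arguments of $C$ in $\Gamma$ tends to $P(1-a(1-\theta)^2)$. Hence
$$\frac\Gamma\Delta\to\frac{1-a(1-\theta)^2}{a\theta^2}.$$
For $a>1$, the choice $\theta=1-1/a$ makes this limit $1/(a-1)$. For $a=1$, the limit grows without bound as $\theta\to0$. In either case we can fix $\theta$ and $q$ so that $\Gamma>0$ and $\Gamma/(\Gamma+\Delta)>\lambda$ at $P=P_{\tau_0}$. By continuity, the same holds on a compact neighborhood of $P_{\tau_0}$.

With $s=1/(1+k)$, Lemma 2 gives
$$c_f\big(P,B_0(P)+s(\Gamma+\Delta)\big)\ge C(aP)+s\Gamma,\qquad 0<s\le\frac{C(aP)}{C(aP)+\kappa}.$$
On that neighborhood, both $\Gamma+\Delta$ and the upper limit on $s$ are bounded away from zero. Setting $\sigma=s(\Gamma+\Delta)$ proves (13).
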